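\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Asymptotic Lower Bound\\
on the Rate of Inclusively Disjunct Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Inclusively disjunct matrices are pooling designs that admit fast, error-tolerant decoding when the targets of group testing are sets of items and inhibitors may be present.
Mizunuma and Fujiwara proved that, for fixed $d$, $h$, and $r$, there are $(d,h,r;x]$-inclusively disjunct matrices with $t$ rows and rate at least $(c+o(1))/D^{r+1}$ whenever $x \leq c_0 t/D^r$, where $D=\max\{d,h\}$ and $c_0,c>0$ depend only on $r$.
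We give a short, self-contained proof of this theorem.
It looks only at intersections of $r$ and $r+1$ columns and estimates a single expectation, with no tail bounds and no deletion of columns.
The same estimate gives a deterministic construction of a $t \times n$ matrix meeting the bound in $O(tn^{r+1})$ arithmetic operations, where the original derandomization takes $O(tn^{D+r+1})$.
\end{abstract}

\section{Introduction}
In group testing, one looks for a few \emph{defectives} among $n$ items by testing pools of items, an idea that goes back to Dorfman~\cite{Dor43}.
A \emph{nonadaptive} scheme chooses all of its $t$ pools beforehand and is thus described by a $t \times n$ binary matrix, typically a \emph{disjunct matrix}~\cite{KS64,DH06}.
Its efficiency is measured by the \emph{rate} $\frac{\log_2 n}{t}$, which stays bounded away from zero exactly when $O(\log n)$ tests are used.

Problems in molecular biology have led to two extensions of this setting.
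In the \emph{complex model}~\cite{Tor99}, a defective is a set of items that triggers a positive outcome only when all of its members are pooled together.
In models with \emph{inhibitors}~\cite{FKKM97}, a pool may contain something that hides a defective.
The \emph{general inhibitor complex model}~\cite{CCH11} allows both and assumes nothing about when the inhibitors act.
Chang, Chen, and Fu~\cite{CCF10} showed that a complex can still be recognized as defective or not in time $O(t)$ if the disjunct matrix has a further property called \emph{inclusiveness}.

Mizunuma and Fujiwara~\cite{MF26} recently proved that such \emph{inclusively disjunct matrices} attain asymptotically positive rates for every fixed complex size and fixed numbers of defectives and inhibitors, even when a small constant fraction of the outcomes is wrong.
Their proof sets one threshold for disjunctness and another for inclusiveness, applies a Chernoff bound to each, controls the number of violations by a union bound and Markov's inequality, and then deletes columns.
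They also remark that the Lov\'{a}sz local lemma gives the same bound.
We know of no other proof.

In this work, we prove their theorem by a shorter route.
Both properties hold once every $r$ columns share many more rows than any $r+1$ columns do, where $r$ is the complex size.
We measure this gap by one potential function and bound its expectation with the inequality $(1-\alpha)(1+\beta) \leq 1-\alpha+\beta$ for $\alpha,\beta \geq 0$.
The same inequality yields a deterministic construction in which the exponent of $n$ in the running time depends only on $r$.

Section~\ref{sec:def} gives the definitions and the earlier results.
Section~\ref{sec:bound} contains the proof and the resulting randomized construction, Section~\ref{sec:derand} makes the construction deterministic, and Section~\ref{sec:conclusion} notes what is left open.

\section{Inclusively disjunct matrices}
\label{sec:def}
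We follow the notation of~\cite{MF26} and write $[m]=\{1,\dots,m\}$.
Throughout, $t$, $d$, $r$, and $x$ are positive integers, $h$ is a nonnegative integer, and $D \coloneqq \max\{d,h\}$.

Given a $t \times n$ binary matrix $T$, let $C_j \subseteq [t]$ be the set of rows with a $1$ in column $j$.
For disjoint $A,B \subseteq [n]$ with $B \neq \emptyset$, put
\begin{align*}
  Z_T(A,B) &\coloneqq \Bigl| \bigcap_{j \in B} C_j \setminus \bigcup_{j \in A} C_j \Bigr|, \\
  Y_T(A,B) &\coloneqq \Bigl| \bigcap_{j \in B} C_j \cap \bigcup_{j \in A} C_j \Bigr|.
\end{align*}
We call $T$ \emph{$(d,r;z]$-disjunct} if $Z_T(A,B) \geq z$ whenever $|A|=d$ and $|B|=r$, and \emph{$(h,r;y]$-inclusive} if $Y_T(A,B) \leq y$ whenever $|A|=h$ and $|B|=r$.
If both hold for some integers $z>0$ and $y \geq 0$ with $z-y \geq x$, then $T$ is \emph{$(d,h,r;x]$-inclusively disjunct}.
Such a matrix handles up to $d$ defectives and $h$ inhibitors, each of size at most $r$, and up to $\lfloor \frac{x-1}{2} \rfloor$ further erroneous outcomes~\cite{CCF10}.
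The largest rate of such a matrix with $t$ rows is denoted by $R(t,d,h,r;x]$.

The following results are given for context and are not used in our proofs.
A $(d,h,r;x]$-inclusively disjunct matrix is always $(d+h,r;x]$-disjunct~\cite[Lem.~5.1]{CCF10}.
As observed in~\cite{MF26}, the bounds of~\cite{SW04} therefore limit the asymptotic rate to $O\bigl(\log(d+h)/(d+h)^{r+1}\bigr)$ for fixed $r$ and $d+h \geq 2$.
In the other direction, for $r=1$ and fixed $x$, the set systems of Hwang and S\'{o}s~\cite{HS87} give asymptotically positive rates~\cite[Lem.~3.3, Th.~3.4]{CCF10}.
For general $r$ and for $x$ linear in $t$, the lower bound of order $D^{-(r+1)}$ is~\cite[Th.~3.1]{MF26}, and a deterministic construction attaining it in time $O(tn^{D+r+1})$ is~\cite[Th.~4.1]{MF26}.
The next two sections reprove these two theorems.

\section{Asymptotic lower bound and construction}
\label{sec:bound}
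We prove the theorem of Mizunuma and Fujiwara in the following form, in which the constants and the $o(1)$ term are explicit.

\begin{thm}
  \label{thm:main}
  Let $r \geq 1$, $c_0 \coloneqq 8^{-(r+1)}$, and $c \coloneqq \frac{c_0}{4r+2}$.
  For all integers $d \geq 1$, $h \geq 0$, $t \geq 1$, and $1 \leq x \leq \frac{c_0}{D^r}t$,
  \begin{equation*}
    R(t,d,h,r;x] \geq \frac{c}{D^{r+1}} - \frac{1}{t}.
  \end{equation*}
\end{thm}

We start from a criterion in terms of column intersections.
For $r=1$, it is the classical argument of Kautz and Singleton~\cite{KS64}; compare also~\cite[Lem.~3.3]{CCF10} for inclusiveness.
The argument is the same for every $r$, and we claim no novelty for it.
For nonempty $U \subseteq [n]$, let $w(U) \coloneqq |\bigcap_{j \in U} C_j|$, and for $n>r$, let
\begin{equation*}
  W \coloneqq \min_{|B|=r} w(B), \qquad \lambda \coloneqq \max_{|S|=r+1} w(S).
\end{equation*}

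\begin{lem}
  \label{lem:gap}
  If $n>r$ and $W-2D\lambda \geq x$, then $T$ is $(d,h,r;x]$-inclusively disjunct.
\end{lem}

\begin{IEEEproof}
  For disjoint $A$ and $B$ with $|A| \leq D$ and $|B|=r$,
  \begin{align*}
    Y_T(A,B) &\leq \sum_{j \in A} w(B \cup \{j\}) \leq D\lambda, \\
    Z_T(A,B) &= w(B)-Y_T(A,B) \geq W-D\lambda.
  \end{align*}
  Take $y=D\lambda$ and $z=W-D\lambda$, so that $z \geq y+x>0$.
\end{IEEEproof}

To make $W$ large and $\lambda$ small at once, we use one sum that rewards $r$-wise intersections and penalizes $(r+1)$-wise ones.
Exponential weights are the standard device behind the Chernoff bounds~\cite{AS16}.
The logarithm of our sum is a smoothed maximum minus a smoothed minimum, like the potential used by Young~\cite{You01} for mixed packing and covering.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
  Set
  \begin{equation}
    \label{eq:parameters}
    p \coloneqq \frac{1}{8D}, \quad \tau \coloneqq p^{r+1}t, \quad n \coloneqq 2^{\lfloor \tau/(4r+2) \rfloor}.
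  \end{equation}
  Then $x \leq D\tau$ and $\frac{\log_2 n}{t} \geq \frac{c}{D^{r+1}}-\frac{1}{t}$, so we need only find a $t \times n$ $(d,h,r;x]$-inclusively disjunct matrix.
  If $n \leq r$, disjunctness is vacuous and any matrix will do, with $y=t$ and $z=t+x$.
  Assume $n>r$, and define
  \begin{equation*}
    \Phi(T) \coloneqq \sum_{|B|=r} \; \sum_{|S|=r+1} (1-2p)^{w(B)} \, 2^{w(S)},
  \end{equation*}
  where $B,S \subseteq [n]$ are allowed to overlap.

  Write $v_U \coloneqq \prod_{j \in U} v_j$ for $v \in \R^n$ and $U \subseteq [n]$.
  The $(B,S)$ term of $\Phi(T)$ is the product, over the rows $v$ of $T$, of the positive factors
  \begin{equation}
    \label{eq:row}
    (1-2p\,v_B)(1+v_S) \leq 1-2p\,v_B+v_S.
  \end{equation}
  Let the entries of $T$ be independent, each equal to $1$ with probability $p$.
  The right side of~\eqref{eq:row} then has mean $1-2p \cdot p^r+p^{r+1}=1-p^{r+1}$.
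  The rows are independent and there are at most $n^{2r+1} \leq 2^{\tau/2}$ terms, so
  \begin{equation}
    \label{eq:mean}
    \E[\Phi(T)] \leq 2^{\tau/2}(1-p^{r+1})^t \leq 2^{\tau/2}e^{-\tau} \leq 2^{-\tau/2}.
  \end{equation}
  Hence some matrix $T$ has $\Phi(T) \leq 2^{-\tau/2}$.

  Take any such $T$.
  Bernoulli's inequality gives $(1-2p)^{2D} \geq 1-4pD=\frac{1}{2}$, and $(1-2p)^W 2^{\lambda}$ is one of the terms of $\Phi(T)$.
  Thus
  \begin{equation}
    \label{eq:finish}
    2^{\lambda-W/(2D)} \leq (1-2p)^W 2^{\lambda} \leq \Phi(T) \leq 2^{-\tau/2}.
  \end{equation}
  Comparing exponents gives $W-2D\lambda \geq D\tau \geq x$, and Lemma~\ref{lem:gap} applies.
\end{IEEEproof}

It may be surprising that the crude Lemma~\ref{lem:gap} loses nothing in the order of the rate.
For fixed $r$, the proof in~\cite{MF26} handles about $n^{D+r}$ events, each of probability $\exp(-\Omega(t/D^r))$, whereas we handle at most $n^{2r+1}$ terms, each of mean $\exp(-\Omega(t/D^{r+1}))$.
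The factor $D$ given up in the decay is recovered in the exponent of $n$.

The proof also shows that the random matrix can be used as drawn.
By~\eqref{eq:mean} and Markov's inequality,
\begin{equation*}
  \Pr\bigl[\Phi(T)>2^{-\tau/2}\bigr] \leq (2/e)^{\tau}.
\end{equation*}
So $tn$ tosses of a biased coin form a Monte Carlo construction whose failure probability is exponentially small in $t$ for fixed $d$, $h$, and $r$.
If a certificate is wanted, the condition $W-2D\lambda \geq x$ can be checked in time $O(tn^{r+1})$.

\section{Derandomization}
\label{sec:derand}
We now choose the rows one by one so that each multiplies $\Phi$ by at most $1-p^{r+1}$.
This is an instance of Raghavan's method of pessimistic estimators~\cite{Rag88}, as is the construction in~\cite{MF26}.
Porat and Rothschild~\cite{PR11} used conditional expectations to control pairwise intersections in ordinary disjunct matrices, and Bshouty~\cite{Bsh16} gave a general scheme that builds a sample point by point and coordinate by coordinate under an exponential potential.
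In our case, the estimator is supplied by~\eqref{eq:row}, and no binomial tail probabilities have to be computed.

\begin{thm}
  \label{thm:derand}
  Under the hypotheses of Theorem~\ref{thm:main}, a $t \times n$ $(d,h,r;x]$-inclusively disjunct matrix with $\frac{\log_2 n}{t} \geq \frac{c}{D^{r+1}}-\frac{1}{t}$ can be constructed deterministically.
  For fixed $d$, $h$, and $r$, the construction takes $O(tn^{r+1})$ arithmetic operations on numbers of $O(t)$ bits.
\end{thm}

\begin{IEEEproof}
  Keep the parameters~\eqref{eq:parameters}, and assume $n>r$ as before.
  Let $T$ consist of the rows chosen so far.
  For each $r$-set $B$ and each $(r+1)$-set $S$, store
  \begin{equation*}
    a_B \coloneqq (1-2p)^{w(B)}, \qquad b_S \coloneqq 2^{w(S)}.
  \end{equation*}
  With $F \coloneqq \sum_B a_B$ and $G \coloneqq \sum_S b_S$, we have $\Phi(T)=FG$.
  Multiplying~\eqref{eq:row} by $a_B b_S$ and summing shows that, after a row $v \in \{0,1\}^n$ is appended, the potential is at most
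  \begin{equation*}
    L(v) \coloneqq FG-2pG\sum_B a_B v_B+F\sum_S b_S v_S.
  \end{equation*}
  As a function on $\R^n$, $L$ is affine in each coordinate, and $L(p,\dots,p)=(1-p^{r+1})\Phi(T)$.
  Start at $v=(p,\dots,p)$.
  For $j=1,\dots,n$ in turn, move $v_j$ to $1$ if $\partial L/\partial v_j<0$ at the current point, and to $0$ otherwise.
  No move increases $L$, so appending the resulting row multiplies $\Phi$ by at most $1-p^{r+1}$.

  The matrix with no rows has $\Phi \leq n^{2r+1} \leq 2^{\tau/2}$.
  After $t$ rows, we therefore have $\Phi \leq 2^{\tau/2}(1-p^{r+1})^t \leq 2^{-\tau/2}$.
  By~\eqref{eq:finish} and Lemma~\ref{lem:gap}, the matrix is $(d,h,r;x]$-inclusively disjunct.

  Each derivative $\partial L/\partial v_j$ involves only the $O(n^r)$ sets that contain $j$, and updating all $a_B$, $b_S$, $F$, and $G$ takes $O(n^{r+1})$ operations.
  A row thus costs $O(n^{r+1})$ operations.
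  Every quantity is an integer multiple of $(8D)^{-(t+r)}$ of absolute value $2^{O(t)}$, so $O(t)$ bits represent it exactly.
\end{IEEEproof}

Fig.~\ref{fig:algorithm} lists the steps.
For fixed $d$, $h$, and $r$, we have $t=O(\log n)$ as $t \to \infty$.
Even if each operation is charged $O(t^2)$ bit operations, the total $O(t^3n^{r+1})$ is then within $O(tn^{D+r+1})$.
Hence Theorem~\ref{thm:derand} implies~\cite[Th.~4.1]{MF26}.

\begin{figure}[!t]
  \noindent\rule{\columnwidth}{0.4pt}
  \begin{algorithmic}[1]
    \REQUIRE $t$, $d$, $h$, $r$, and $x$ as in Theorem~\ref{thm:main}
    \ENSURE a $t \times n$ $(d,h,r;x]$-inclusively disjunct matrix
    \STATE Set $p$ and $n$ by~\eqref{eq:parameters}; if $n \leq r$, return the zero matrix
    \STATE $a_B \gets 1$ for all $r$-sets $B$; $b_S \gets 1$ for all $(r+1)$-sets $S$
    \FOR{$i=1$ to $t$}
      \STATE $F \gets \sum_B a_B$, $G \gets \sum_S b_S$, $v \gets (p,\dots,p)$
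      \FOR{$j=1$ to $n$}
        \STATE $\alpha \gets 2pG\sum_{B \ni j} a_B v_{B \setminus \{j\}}$
        \STATE $\beta \gets F\sum_{S \ni j} b_S v_{S \setminus \{j\}}$
        \STATE $v_j \gets 1$ if $\beta<\alpha$, and $v_j \gets 0$ otherwise
      \ENDFOR
      \STATE Make $v$ the $i$th row of $T$
      \STATE $a_B \gets (1-2p\,v_B)a_B$ and $b_S \gets (1+v_S)b_S$ for all $B$ and $S$
    \ENDFOR
    \RETURN $T$
  \end{algorithmic}
  \noindent\rule{\columnwidth}{0.4pt}
  \caption{The row-by-row construction of Theorem~\ref{thm:derand}.}
  \label{fig:algorithm}
\end{figure}

\section{Concluding remarks}
\label{sec:conclusion}
We derived both the rate bound and the deterministic construction of~\cite{MF26} from the one-row inequality~\eqref{eq:row}.
Since neither argument enumerates sets of $d$ or $h$ columns, these parameters also drop out of the exponent of $n$ in the running time.

The theorems of~\cite{MF26} assert only that suitable constants $c_0$ and $c$ exist, and we chose ours to keep the arithmetic short.
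For large $r$, they are smaller than those that can be read off from the original proof.
We also leave the logarithmic gap to the upper bound as it stands.
Finally, \cite{MF26} announces a deterministic linear-time construction for $r=1$, which is faster than ours in that case, and raises the problem of finding one for $r \geq 2$.
Theorem~\ref{thm:derand} does not settle that problem.

\end{document}
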